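# Query Complexity of the Projection onto the Orthogonally Invariant Norm Cone of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection onto an orthogonally invariant norm cone of $m\times m$ symmetric matrices and its directional derivative are known in terms of a nonlinear system built from the symmetric gauge function $\psi$. We ask how many evaluations of $\psi$ any replacement for this system needs, in the worst case over $\psi$ and with all other computation free. Let $e_r$ be the Frobenius distance from $A$ to the matrices with at most $r$ distinct eigenvalues, and let $e_0=\|A\|_F$. For every point $(A,s)$ and $0<\varepsilon\le\|A\|_F$, the projection can be found within $\varepsilon$ from $O(\sum_r\log^+(8e_r/\varepsilon))$ values and subgradients, while $\Omega(\max_k k\log^+(e_{16k}/(1500\varepsilon)))$ evaluations are necessary. The lower bound holds for randomized algorithms that see derivatives of all orders, even if $\psi$ and its dual are $C^\infty$ away from the origin. For $m\ge8$ and small $\varepsilon$, the worst case over $\|A\|_F=1$ has the exact order $\log\binom{m+\lceil1/\varepsilon\rceil}{m}$. For the directional derivative and $m\ge 8$, no fixed number of evaluations suffices for all smooth $\psi$, even at accuracy $1/4$.

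## 1 Introduction

Let $\mathbb S^m$ be the space of real symmetric matrices of order $m$, with the Frobenius norm $\|\cdot\|_F$. Let $\lambda(A)$ list the eigenvalues of $A$ in nonincreasing order. The norms on $\mathbb S^m$ that are invariant under orthogonal conjugation are the functions $\psi\circ\lambda$, where $\psi$ is a permutation invariant norm on $\mathbb R^m$. The Schatten and Ky Fan norms are examples. An optimization problem involving such a norm can be written as
$$\min f(x)\quad\text{s.t.}\quad g(x)\in\mathcal K,\qquad \mathcal K=\{(A,s):\psi(\lambda(A))\le s\},$$
and both its stability theory and its algorithms rely on the metric projection $\Pi_{\mathcal K}$.

Ding, Sun and Toh (2014) [4] obtained $\Pi_{\mathcal K}$ in closed form for the spectral and nuclear norms. Zhang, Zhang and Zhang (2023) [11] treated general norms. For differentiable $\psi$ and $z=(A,s)$ outside $\mathcal K\cup\mathcal K^\circ$, their Proposition 3.1 expresses $\Pi_{\mathcal K}(z)$ through a solution with $\mu>0$ of
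$$\mu\nabla\psi(u)+u=\lambda(A),\qquad \psi(u)=\mu+s.\tag{1.1}$$
For twice differentiable $\psi$, their Theorem 3.1 and Section 4 express the directional derivative through $\nabla\psi(u)$ and $\nabla^2\psi(u)$. For the Frobenius norm they solve (1.1) explicitly.

Nemirovski and Yudin (1983) [7] showed that minimizing a Lipschitz convex function of $m$ variables on a cube takes $\Theta(m\log(1/\varepsilon))$ evaluations. Braun, Guzmán and Pokutta (2017) [2] proved the same order for randomized algorithms and all local oracles. Their hard functions are not symmetric, so these lower bounds do not apply to (1.1). Usmanova et al. (2021) [10] gave fast projection methods whose cost depends on smoothness constants. General symmetric norms have also been studied algorithmically, in near neighbor search by Andoni et al. (2017) [1] and in estimation by Neykov (2026) [8]. We know of no earlier matching bounds for projecting onto their cones.

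How far can the implicit formulas of [11] be simplified for a general $\psi$? We measure a formula or algorithm by the number of points at which it evaluates $\psi$ and its derivatives, and we obtain three answers.

1. For each fixed $z=(A,s)$, this number is governed by how well $A$ is approximated by matrices with few distinct eigenvalues. Our upper and lower bounds agree up to constants (also in the accuracy), an additive $\log(\|A\|_F/\varepsilon)$ and a factor $\log\log(\|A\|_F/\varepsilon)$.
2. For $m\ge8$ and $\varepsilon\le2^{-15}$, the worst case over $\|A\|_F=1$ is determined up to absolute constants. It has order $\varepsilon^{-1}\log(m\varepsilon)$ if $m\varepsilon\ge2$, and order $m\log(1/(m\varepsilon))$ if $m\varepsilon\le1/2$.
3. For $m\ge8$, no bounded number of evaluations approximates the directional derivative for all smooth $\psi$.

The lower bounds concern methods that must work for every smooth $\psi$, with no bound prescribed on its derivatives.

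Section 2 fixes the model and collects three lemmas. Section 3 proves the lower bounds for the projection and its directional derivative. Section 4 gives the algorithm, Section 5 determines the worst case, and Section 6 lists what remains open.

## 2 Preliminaries

As in [11], a *symmetric gauge function*, or briefly a *gauge*, is a permutation invariant norm $\psi$ on $\mathbb R^m$. Its dual norm is $\psi_*$. A gauge is *absolute* if it is also invariant under sign changes. It is *smooth* if $\psi$ and $\psi_*$ are $C^\infty$ on $\mathbb R^m\setminus\{0\}$.

Euclidean norms, including that of $\mathbb S^m\times\mathbb R$, are written $\|\cdot\|$. The vector $x^*$ lists $|x_1|,\dots,|x_m|$ in nonincreasing order. The vector $\mathbf 1_i$ has $i$ ones followed by zeros, and $\mathbf 1=\mathbf 1_m$. We put $\log^+t=\log_2\max\{t,1\}$. The letters $c,C$ denote positive absolute constants when they appear in bounds.

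**Definition 2.1.** An algorithm knows $z$ and $\varepsilon$, queries $\psi$ adaptively, and may perform any measurable computation. It *succeeds* if its output is within $\varepsilon$ of $\Pi_{\mathcal K}(z)$.

(i) $Q_{\rm det}(z,\varepsilon)$ is the least $N$ such that a deterministic algorithm with at most $N$ queries succeeds for every gauge. A query at $x$ returns $\psi(x)$ and an arbitrary subgradient.

(ii) $Q_{\rm ran}(z,\varepsilon)$ is the least $N$ such that a randomized algorithm with at most $N$ queries succeeds with probability at least $2/3$ for every smooth absolute gauge. A query at $x\ne0$ returns $\psi(x)$ and the derivatives of all orders at $x$.

Clearly $Q_{\rm ran}\le Q_{\rm det}$. We bound the first from below and the second from above.

**Lemma 2.1.** *Let $\psi$ be a gauge, let $P$ be orthogonal, and let $(u,t)=\Pi_{{\rm epi}\,\psi}(a,s)$. Then*
$$\Pi_{\mathcal K}(P\,{\rm Diag}(a)P^T,s)=(P\,{\rm Diag}(u)P^T,t).$$
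*If $a$ is nonincreasing, then $0\le u_i-u_{i+1}\le a_i-a_{i+1}$ for all $i<m$.*

**Proof.** The formula is the first step in the proof of [11, Proposition 3.1], which uses Fan's inequality and no differentiability. The projection is firmly nonexpansive and commutes with the transposition of $i$ and $i+1$. Hence $(u_i-u_{i+1})^2\le(u_i-u_{i+1})(a_i-a_{i+1})$. $\Box$

The second assertion is a known feature of symmetric proximal mappings; see [3].

For $r\ge1$, let $e_r(a)$ be the distance from $a\in\mathbb R^m$ to the vectors with at most $r$ distinct entries, and put $e_0(a)=\|a\|$. Define $e_r(A)=e_r(\lambda(A))$. For $r\geq 1$, Fan's inequality shows that this is the distance from $A$ to the matrices with at most $r$ distinct eigenvalues. For an interval $I$ of indices, put
$${\rm var}_a(I)=\min_{t\in\mathbb R}\sum_{i\in I}(a_i-t)^2.$$

**Lemma 2.2.** *Let $a$ be nonincreasing and $r\ge1$.*

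(i) *The distance $e_r(a)$ is attained by averaging $a$ over a partition into at most $r$ intervals.*

(ii) *If $e_{2r}(a)>0$, there are $r$ disjoint intervals $I$ with ${\rm var}_a(I)\ge e_{2r}(a)^2/(2r)$.*

**Proof.** Assigning each entry to the nearest of $r$ given values produces intervals, and the best value on an interval is the mean. This gives (i).

For (ii), put $h^2=e_{2r}(a)^2/(2r)$. Cut $\{1,\dots,m\}$ from left to right into maximal intervals with ${\rm var}_a<h^2$. There are more than $2r$ of them, since otherwise averaging would give an error below $e_{2r}(a)$. By maximality, the union of two consecutive ones has ${\rm var}_a\ge h^2$. $\Box$

The next lemma is the classical center of gravity method [7].

**Lemma 2.3.** *Let $f$ be a finite convex function on a Euclidean space, $Z$ a known convex body, and $Y\subset Z$ an unknown set of positive volume. Then at most $1+3\ln({\rm vol}\,Z/{\rm vol}\,Y)$ evaluations of $f$ and a subgradient yield a point $y$ with $f(y)\le\sup_Yf$.*

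**Proof.** Evaluate at the centroid $y$ of the current body. Stop if the subgradient $g$ is zero, and otherwise discard $\{x:\langle g,x-y\rangle>0\}$. By Grünbaum's theorem [5], at most the fraction $1-1/e$ of the volume survives. Within the stated number of steps a point of $Y$ is discarded, and its value exceeds that of the centroid which discarded it. Return the best centroid. $\Box$

## 3 Lower Bounds for the Norm Cone $\mathcal K$

### 3.1 Smooth Gauges that Hide Strings

The following lemma adapts the string guessing and random perturbation ideas of [2]. Local smoothing of hard instances was used by Guzmán and Nemirovski [6], and the mollifier below is the one in [9, Section 3.4].

Fix integers $k,T\ge1$. A *node* is a pair $(j,v)$, where $1\le j\le k$ and $v$ is a string of signs of length between $1$ and $T$. Suppose that each node carries an absolute gauge $\ell_{j,v}$, and that
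$$\ell_{j,v'}(x)<\max\{\ell_{j,v+}(x),\ell_{j,v-}(x)\}\qquad(x\ne0)\tag{3.1}$$
whenever $v'$ extends the possibly empty string $v$ by at least two signs. For a $k$-tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of strings of length $T$, define
$$\psi_\sigma=\max\{\ell_{j,v}:\ 1\le j\le k,\ v\text{ a nonempty prefix of }\sigma_j\}.$$

**Lemma 3.1.** *Let $\sigma$ be uniformly distributed. For every small $\delta>0$ there are a random parameter $\rho$, independent of $\sigma$, and smooth absolute gauges $\psi_{\sigma,\rho}$ with $|\psi_{\sigma,\rho}-\psi_\sigma|\le2\delta\psi_\sigma$, for which the following holds. If an algorithm makes $N\le kT/80$ queries to $\psi_{\sigma,\rho}$ as in Definition 2.1(ii) and then guesses the last signs of $\sigma_1,\dots,\sigma_k$, then with probability at least $0.45$ it makes at least $k/4$ mistakes.*

**Proof.** *Construction.* Give the nodes $\nu$ independent weights $\rho_\nu$, uniform on $[1,1+\delta]$, and put $f_\nu=\rho_\nu\ell_\nu$. By compactness of the sphere, for small $\delta$ and $\tau>0$ and for all weights,
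$$f_{j,v'}<(1-\tau)\max\{f_{j,v+},f_{j,v-}\}\quad\text{on }\mathbb R^m\setminus\{0\}\tag{3.2}$$
in the situation of (3.1). Let $F$ be the maximum of the $f_{j,v}$ over the prefixes $v$ of the $\sigma_j$.

Let $W$ be a random $m\times m$ matrix with a $C^\infty$ density that depends only on $\|W\|_F$ and vanishes for $\|W\|_F\ge1$. For $\omega>0$ define
$$\psi_{\sigma,\rho}(x)=\mathbb E_W F(x+\omega Wx)+\omega\|x\|.\tag{3.3}$$
This is a norm. It is an absolute gauge because the law of $W$ is invariant under orthogonal conjugation. For $x\ne0$, the vector $Wx/\|x\|$ has a fixed compactly supported $C^\infty$ density, so (3.3) is $C^\infty$ away from $0$. The last term makes the Hessian of $\psi_{\sigma,\rho}^2$ positive definite there. The inverse function theorem, applied to the gradient of $\psi_{\sigma,\rho}^2/2$, shows that the dual norm is also $C^\infty$ away from $0$.

We choose $\omega$ last. If it is small enough, the stated closeness to $\psi_\sigma$ holds. Moreover, for every $x\neq0$, the function (3.3) is unchanged near $x$ if we omit from $F$ any terms with $f_\nu(x)<(1-\tau)F(x)$.

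*Disclosing signs.* Our parameters will not depend on the algorithm, so we may fix its random seed. We maintain a disclosed prefix $v_j$ of each $\sigma_j$, initially empty. The nodes given by nonempty prefixes of the $v_j$ are *known*. The nodes $(j,v_j\pm)$, where they exist, form the *frontier*.

On a query $x$, repeat the following step. Choose a frontier node $\nu=(j,v_j\pm)$ with the largest value $f_\nu(x)$, breaking ties by a fixed rule. Stop if there is none, or if
$$f_\nu(x)<(1-\tau)\max_{\nu'\text{ known}}f_{\nu'}(x),$$
where an empty maximum is $0$. Otherwise disclose the next sign of $\sigma_j$. Call this disclosure a *hit* if $\nu$ itself becomes known.

When the process stops, (3.2) shows that all unknown terms can be omitted from $F$. The answer is therefore determined by $x$, the known nodes and their weights.

*At most one hit per query.* Fix a sequence of at most $N-1$ sets of nodes, regarded as the known sets after successive queries. Compute the successive answers from (3.3) using only these sets. The next query $x$ then depends only on the weights in the last set. For distinct nodes $\nu,\nu'$ outside that set, the event
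$$(1-\tau)f_\nu(x)\le f_{\nu'}(x)\le f_\nu(x)\tag{3.4}$$
has probability $O(\tau/\delta)$, as one sees by conditioning on all weights except $\rho_{\nu'}$. The number of sequences and pairs is bounded in terms of $k$ and $T$. So, for small $\tau$, with probability at least $0.95$ none of these events occurs. Fix such a $\rho$.

After a hit at $\nu$, the children of $\nu$ have values below $(1-\tau)f_\nu(x)$ by (3.2). So do the other frontier nodes, by the choice of $\nu$ and the failure of (3.4). Thus the process stops, and there are at most $N$ hits in all.

*Counting.* Given $\rho$ and the past, the undisclosed signs are independent and uniform. Each disclosure is therefore a hit with conditional probability $1/2$, and the expected number of disclosures is at most $2N\le kT/40$. By Markov's inequality, with probability at least $0.95$ there are at most $kT/2$ disclosures.

In that case at least $k/2$ last signs are undisclosed. The output is determined by $\rho$ and the disclosed signs. So, with conditional probability at least $1/2$, it is wrong on at least half of these last signs. Finally, $0.95^2/2>0.45$. $\Box$

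The proof determines $\psi_{\sigma,\rho}$ on a neighborhood of each query point. It therefore also covers queries to the matrix norm $\psi\circ\lambda$ and its derivatives at nonzero matrices.

### 3.2 The Lower Bound for $\Pi_{\mathcal K}(z)$

We now place independent bisection problems in different parts of the spectrum of $A$. Each is a family of nested V-shaped functions, as in [7], realized by weighted sums of ordered coordinates.

**Proposition 3.1.** *Let $z=(A,s)$ and $b=\lambda(A)^*$, and let $k,T\ge1$ be integers. Suppose that there are $4k$ disjoint intervals $I$ with ${\rm var}_b(I)\ge h^2$, where $h>0$. If $0<\varepsilon\le16^{-T}h\sqrt k/30$, then $Q_{\rm ran}(z,\varepsilon)>kT/80$.*

**Proof.** By scaling, assume $\|b\|=1$. For absolute gauges the vector projection commutes with signed permutations. By Lemma 2.1, it is enough to consider the projection of $(b,s)$ onto ${\rm epi}\,\psi$.

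*Step 1: directions.* Put $\Delta_i=b_i-b_{i+1}\ge0$, with $b_{m+1}=0$. Partition the indices into intervals $G_1,\dots,G_k$, each containing four of the given intervals. Define
$$w_j=\sum_{i\in G_j}\Delta_i\mathbf 1_i,\qquad r_I=\sum_{i:\ i,i+1\in I}\Delta_i\mathbf 1_i .$$
Then $b=\sum_jw_j$. The vector $r_I$ is constant to the left of $I$, equals $b$ minus a constant on $I$, and vanishes to the right of $I$.

Choose a combination $\phi_j$ of the four vectors $r_I$ with $I\subset G_j$, whose largest coefficient has modulus $1$, such that
$$(\phi_j)_1=0,\qquad\langle\phi_j,\mathbf 1\rangle=0,\qquad\langle\phi_j,b\rangle=0.$$
Then $\phi_j$ is supported in $G_j$. On one of the four intervals it equals $\pm b$ plus a constant, so $\|\phi_j\|\ge h$. On $G_j$, every $w_i$ is a constant or $b$ minus a constant, so $\phi_j\perp w_i$ for all $i$.

For $|p|\le1$, the vector $w_j+p\phi_j$ is nonnegative and nonincreasing. In particular $|\phi_j|\le w_j\le b$ entrywise. Hence $\|\phi_j\|^2\le\langle w_j,b\rangle$ and $\sum_j\|\phi_j\|^2\le1$.

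*Step 2: gauges.* Put $\kappa=4^{-T}$. To an affine function $L(\xi)=p\xi+q$ with $|p|,|q|\le1/2$ attach the absolute gauge
$$\ell_j[L](x)=\frac{\langle w_j+p\phi_j,x^*\rangle}{\langle w_j,b\rangle-\kappa q\|\phi_j\|^2}.$$
The numerator and denominator are affine in $(p,q)$, and the denominator decreases in $q$. This gives the following rule.

> **(R)** If $L$ is a convex combination of $L_1$ and $L_2$ minus a positive constant, then $\ell_j[L]<\max\{\ell_j[L_1],\ell_j[L_2]\}$ away from $0$.

For a string $v$ of length $l$ put $\xi_v=\sum_{i\le l}v_i4^{-i}$, so that $|\xi_v|\le1/3$. For $l\ge1$ define
$$L_v^\pm(\xi)=\pm4^{-l}(\xi-\xi_v)-\tfrac12 16^{-l}+\tfrac12 16^{-T},\qquad \ell_{j,v}=\max\{\ell_j[L_v^+],\ell_j[L_v^-]\}.$$

To check (3.1), let $v$ have length $l-1$. The functions $L_{v-}^+$ and $L_{v+}^-$ have slopes $\pm4^{-l}$ and the common value $\frac12 16^{-l}+\frac12 16^{-T}$ at $\xi_v$. Thus (R) applies, with these two functions, to every $L$ satisfying
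$$|p|\le4^{-l},\qquad L(\xi_v)<\tfrac12 16^{-l}+\tfrac12 16^{-T}.\tag{3.5}$$
If $v'$ extends $v$ by at least two signs, then $L^\pm_{v'}$ has slope at most $4^{-l-1}$ in modulus, and $|\xi_{v'}-\xi_v|\le\frac43 4^{-l}$. So $L^\pm_{v'}$ satisfies (3.5), and (3.1) follows.

*Step 3: projections.* Put
$$u_\sigma=b+\kappa\sum_j\xi_{\sigma_j}\phi_j.$$
By Step 1, $u_\sigma^*=u_\sigma$, $\langle b,u_\sigma\rangle=1$ and $1\le\|u_\sigma\|^2\le2$. Also, $\ell_j[L](u_\sigma)-1$ has the sign of $L(\xi_{\sigma_j})$. For a prefix $v$ of $\sigma_j$ of length $1\le l<T$,
$$L_v^\pm(\xi_{\sigma_j})\le\left(\tfrac13-\tfrac12+\tfrac1{32}\right)16^{-l}<0,$$
while $L^\pm_{\sigma_j}(\xi_{\sigma_j})=0$. Hence $\psi_\sigma(u_\sigma)=1$, and the $2k$ vectors $w_j\pm\kappa\phi_j$ are outer normals to the unit ball of $\psi_\sigma$ at $u_\sigma$.

Let $\beta=s+\sqrt{1+s^2}>0$, so that $1+s\beta=(1+\beta^2)/2$. The projection of $(b,s)$ onto the line through $(u_\sigma,\beta)$ is
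$$y_\sigma=\theta_\sigma(u_\sigma,\beta),\qquad\theta_\sigma=\frac{1+\beta^2}{2(\|u_\sigma\|^2+\beta^2)}\in\left[\tfrac14,\tfrac12\right].$$
The residual is $(g,-\langle g,u_\sigma\rangle/\beta)$, where
$$g=b-\theta_\sigma u_\sigma=\sum_j\big((1-\theta_\sigma)w_j-\theta_\sigma\kappa\xi_{\sigma_j}\phi_j\big).\tag{3.6}$$
This is a positive combination of the outer normals, so $\langle g,x\rangle\le\langle g,u_\sigma\rangle\psi_\sigma(x)$ for all $x$. The residual thus lies in the polar of ${\rm epi}(\beta\psi_\sigma)$. It follows that $y_\sigma$ is the projection of $(b,s)$ onto this cone.

*Step 4: separation.* Taking the inner product with $(b,0)$ gives $|\theta_\sigma-\theta_{\sigma'}|\le\|y_\sigma-y_{\sigma'}\|$. Therefore
$$\tfrac14\|u_\sigma-u_{\sigma'}\|\le(1+\sqrt2)\|y_\sigma-y_{\sigma'}\|.$$
For distinct strings of length $T$, the numbers $\xi$ differ by at least $2\cdot4^{-T}$. So if $\sigma$ and $\sigma'$ differ in at least $k/4$ strings, then
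$$\|y_\sigma-y_{\sigma'}\|\ge16^{-T}h\sqrt k/10\ge3\varepsilon.$$

Apply Lemma 3.1 to the gauges $\beta\ell_{j,v}$. Projections converge when closed convex sets converge. Hence, for small $\delta$, every smoothed gauge has its projection at distance less than $\varepsilon/2$ from the corresponding $y_\sigma$.

Suppose that an algorithm succeeds with at most $kT/80$ queries. Choose $\sigma'$ with $y_{\sigma'}$ nearest to its output. With probability at least $2/3$ we have $\|y_{\sigma'}-y_\sigma\|<3\varepsilon$, and then the last signs of $\sigma'$ contain fewer than $k/4$ mistakes. This contradicts Lemma 3.1. $\Box$

**Theorem 3.1.** *For every $z=(A,s)$ and every $\varepsilon>0$,*
$$Q_{\rm ran}(z,\varepsilon)\ \ge\ \frac1{320}\max_{k\ge1}\ k\log^+\frac{e_{16k}(A)}{1500\,\varepsilon}.$$

**Proof.** Fix $k$ with $e_{16k}(A)>1500\varepsilon$, and let $b=\lambda(A)^*$. Restoring the signs in an approximation of $b$ at most doubles the number of values, so $e_{8k}(b)\ge e_{16k}(A)$. Lemma 2.2(ii) gives $4k$ intervals with $h\sqrt k\ge e_{16k}(A)/\sqrt8$. Since $30\sqrt8<90$, Proposition 3.1 applies with
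$$T=\Big\lfloor\log_{16}\frac{e_{16k}(A)}{90\varepsilon}\Big\rfloor\ge\frac14\log^+\frac{e_{16k}(A)}{1500\varepsilon}.\qquad\Box$$

### 3.3 The Lower Bound for the Directional Derivative

A nonzero point $(A,0)$ lies outside $\mathcal K\cup\mathcal K^\circ$. For smooth $\psi$, the projection is differentiable there by [11, Proposition 3.2].

**Theorem 3.2.** *Let $m\ge8$ and $z=(A,0)$, where $A$ is positive definite with distinct eigenvalues and $\|A\|_F=1$. There is a unit direction $d_z=(d_A,0)$, orthogonal to $z$, with the following property. For no $N$ is there a randomized algorithm with $N$ queries, as in Definition 2.1(ii), that for every smooth absolute gauge and every given $t\in[0,1]$ returns $\Pi'_{\mathcal K}(z+td_z;d_z)$ within $1/4$ with probability at least $2/3$.*

**Proof.** By Lemma 2.1 we work with vectors, so $z=(b,0)$. Use the construction of Proposition 3.1 with $k=1$ and the intervals $\{1,2\},\dots,\{7,8\}$, and drop the index $j$. Then $w=b$ and $\beta=1$. Put $d_z=(\phi/\|\phi\|,0)$. Given $N$, let $T\ge80N$ be large.

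By (3.6), $g$ is a positive multiple of $b+p_\sigma\phi$ for some $|p_\sigma|\le\kappa/3$. Put $L^0_\sigma(\xi)=p_\sigma(\xi-\xi_\sigma)$, and add a level $T+1$ by setting
$$\ell_{\sigma\pm}=(1\pm\gamma)\,\ell[L^0_\sigma].$$
For a prefix $v$ of $\sigma$ of length $l-1<T$, we have $L^0_\sigma(\xi_v)\le\frac49 16^{-l}$, so (3.5) holds. Thus (3.1) holds on the enlarged tree for small $\gamma>0$.

Near the ray through $u_\sigma$ we have $x^*=x$, so each $\ell[L]$ is linear there. Let $n_+,n_-,n_0$ be the vectors $(\nabla\ell[L],-1)$ for $L=L_\sigma^+,L_\sigma^-,L_\sigma^0$. They have the following properties.

- All three are orthogonal to $y_\sigma$.
- Near $y_\sigma$, the cone ${\rm epi}\,\psi_\sigma$ is given by $\langle n_\pm,\cdot\rangle\le0$.
- The residual $z-y_\sigma$ is a positive multiple of $n_0$, which is a strictly positive combination of $n_+$ and $n_-$.
- As $T\to\infty$, we have $n_\pm,n_0\to(b,-1)$ and $y_\sigma\to\frac12(b,1)$, uniformly in $\sigma$.

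Suppose that the last sign is $-$. The new gauge is then redundant, and near $z$ the projection is the orthogonal projector onto $\{n_+,n_-\}^\perp$. Since $d_z\in{\rm span}\{n_+,n_-,y_\sigma\}$,
$$\langle d_z,\Pi'(z;d_z)\rangle=\langle d_z,y_\sigma\rangle^2/\|y_\sigma\|^2<0.01$$
for large $T$.

Suppose that the last sign is $+$. Put $n=((1+\gamma)\nabla\ell[L^0_\sigma],-1)$, and let $y$ be the projection of $z$ onto $n^\perp$. For large $T$ and small $\gamma$ we have $\|y-y_\sigma\|\le C\gamma$. Since $\theta_\sigma\ge1/4$, we also have $\langle n_0,y\rangle=\langle n_0-n,y\rangle\le-\gamma/5$. Hence, for large $T$,
$$\langle n_\pm,y\rangle=\langle n_0,y\rangle+\langle n_\pm-n_0,y-y_\sigma\rangle<0.$$
So only the new constraint is active at $y$, and $z-y$ is a positive multiple of $n$. Near $z$ the projection is then the orthogonal projector onto $n^\perp$, and
$$\langle d_z,\Pi'(z;d_z)\rangle=1-\langle d_z,n\rangle^2/\|n\|^2>0.99.$$

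Fix $T$ and $\gamma$. Choose $t_0\in(0,1]$ so that these finitely many projections are affine on $[z,z+t_0d_z]$. For a smoothed gauge from Lemma 3.1, put
$$f(t)=\langle d_z,\Pi'(z+td_z;d_z)\rangle\in[0,1].$$
Its mean on $[0,t_0]$ is $\langle d_z,\Pi(z+t_0d_z)-\Pi(z)\rangle/t_0$. For small $\delta$, this mean is below $0.02$ when the last sign is $-$, and above $0.98$ when it is $+$.

Draw $t$ uniformly from $[0,t_0]$. By Markov's inequality, except with probability at most $0.08$, we have $f(t)<1/4$ in the first case and $f(t)>3/4$ in the second. The supposed algorithm would therefore find the last sign with error probability at most $1/3+0.08<0.45$. This contradicts Lemma 3.1. $\Box$

## 4 Calculating $\Pi_{\mathcal K}(z)$ with Few Queries

A gauge may be arbitrarily steep, so we cannot rely on a ball of good points around the solution. We use a set of good points supplied by majorization instead.

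Fix a partition of the indices into intervals, called blocks. Let $V$ be the space of vectors constant on each block, and let $\mathcal M\subset V$ be the cone of nonincreasing vectors in $V$.

**Lemma 4.1.** *For a gauge $\psi$ and $y\in V$, put $\widehat\psi(y)=\psi(\Pi_{\mathcal M}y)$. Then*
$$\widehat\psi(y)=\max\{\langle g,y\rangle:\ g\in\mathcal M,\ \psi_*(g)\le1\},$$
*and one query to $\psi$ gives the value and a maximizer.*

**Proof.** Let $x=\Pi_{\mathcal M}y$. Every admissible $g$ satisfies $\langle g,y\rangle\le\langle g,x\rangle\le\psi(x)$.

Take a subgradient of $\psi$ at $x$ and average it over each level set of $x$. The result $g\in V$ satisfies $\psi_*(g)\le1$ and $\langle g,x\rangle=\psi(x)$. It is nonincreasing, since otherwise a transposition would raise $\langle g,x\rangle$ above $\psi(x)$. Finally, $x\pm\tau g\in\mathcal M$ for small $\tau>0$, so $\langle g,y-x\rangle=0$. $\Box$

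**Theorem 4.1.** *For every $z=(A,s)$ and $0<\varepsilon\le\|A\|_F$,*
$$Q_{\rm det}(z,\varepsilon)\le C\sum_{r\ge0}\log^+\frac{8e_r(A)}{\varepsilon}.$$
*The output can be chosen in $\mathcal K$.*

**Proof.** By scaling, assume $\|A\|_F=1$. Write $e_r=e_r(A)$ and $\eta=\varepsilon/4$. Let $d\ge1$ be least with $e_d\le\eta$.

*Step 1: reduction.* Let $a$ be the averaged vector that attains $e_d$ in Lemma 2.2(i). It is nonincreasing, has $d$ distinct values, and satisfies $\|a\|\le1$. Moreover,
$$e_r(a)\le e_r+\eta\le2e_r\qquad(r<d).\tag{4.1}$$
By Lemma 2.1 and nonexpansiveness, it suffices to find a point of ${\rm epi}\,\psi$ within $3\eta$ of $(u,t)=\Pi_{{\rm epi}\,\psi}(a,s)$.

Take the level sets of $a$ as blocks. Then $a,u\in\mathcal M$. With $\chi(\xi)=\frac12(\xi-s)_+^2$, define
$$\Phi(y)=\tfrac12\|y-a\|^2+\chi(\widehat\psi(y))\qquad(y\in V).$$
By Lemma 4.1, $\Phi$ is convex, and one query gives its value and a subgradient.

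Given $y$, let $x=\Pi_{\mathcal M}y$ and $z'=(x,\max\{\psi(x),s\})\in{\rm epi}\,\psi$. Then $\frac12\|z'-(a,s)\|^2\le\Phi(y)$. For $y=u$ equality holds and $z'=(u,t)$. The projection inequality gives
$$\tfrac12\|z'-(u,t)\|^2\le\Phi(y)-\Phi(u).$$
It therefore suffices to find $y$ with $\Phi(y)\le\Phi(u)+\frac92\eta^2$.

*Step 2: two ellipsoids.* Let $V_0=V\cap\mathbf 1^\perp$, with unit ball $B$. Let the blocks end at $i_1<\dots<i_d=m$, and put $i_0=0$. For $1\le k<d$ define
$$\Delta_k=a_{i_k}-a_{i_k+1},\qquad g_k=\Delta_k\Big(\mathbf 1_{i_k}-\frac{i_k}m\mathbf 1\Big).$$
The component of $a$ in $V_0$ is $\sum_kg_k$. By Lemma 2.1, that of $u$ is $u^0=\sum_k\alpha_kg_k$ with $\alpha_k\in[0,1]$. On $V_0$ set
$$M=\eta^2I+d\sum_kg_kg_k^T,\qquad E=M^{1/2}B,\qquad S=\eta^2M^{-1/2}B.$$
By Cauchy–Schwarz, $(\sum_k|\langle g_k,v\rangle|)^2\le\langle v,Mv\rangle$. It follows that $u^0\in E$, that $S\subset\eta B\subset E$, and that $\sum_k|\langle g_k,v\rangle|\le\eta^2$ for $v\in S$.

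Use the partial sums $D_k=\langle\mathbf 1_{i_k},v\rangle$, $1\le k<d$, as coordinates on $V_0$, with $D_0=D_d=0$. Then
$$\langle v,Mv\rangle=\eta^2\sum_{k=1}^d\frac{(D_k-D_{k-1})^2}{i_k-i_{k-1}}+d\sum_{k=1}^{d-1}\Delta_k^2D_k^2.$$
Replacing every $D_k$ by $-|D_k|$ does not increase this form, and it preserves volume on each orthant. Hence the set $S_-=\{v\in S:\text{all }D_k\le0\}$ has volume at least $2^{1-d}\,{\rm vol}\,S$.

Let $v\in S_-$. Summation by parts gives $\langle g,v\rangle\le0$ for all $g\in\mathcal M$. So $\widehat\psi(u+v)\le\widehat\psi(u)$ by Lemma 4.1, and
$$\Phi(u+v)-\Phi(u)\le\tfrac12\|v\|^2-\sum_k(1-\alpha_k)\langle g_k,v\rangle\le\tfrac32\eta^2.\tag{4.2}$$

*Step 3: the direction $\mathbf 1$.* Let $\bar t>0$ solve $\bar t(\bar t-s)=1$. The residual of a projection onto a cone is orthogonal to the projection, so
$$0\le t(t-s)=\langle a-u,u\rangle\le\tfrac14.$$
Thus $\|u\|\le1$ and $\psi(u)\le t\le\bar t$. One query, at $\mathbf 1$, determines the segment
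$$J=\{w\in\mathbb R\mathbf 1:\ \|w\|\le1,\ \psi(w)\le\bar t\}.$$
It contains $u-u^0$, which is the average of the permutations of $u$. By convexity, $\chi(\bar t)-\chi(0)\le\bar t(\bar t-s)=1$. Hence, for $w\in J$,
$$\Phi(w)\le2+\chi(\bar t)\le3+\chi(0)\le3+\Phi(u).\tag{4.3}$$

Put
$$Y=(1-\eta^2)(u+S_-)+\eta^2J,\qquad Z=2E+J.$$
The body $Z$ is known to the algorithm and contains $Y$. By (4.2), (4.3) and convexity, $\Phi\le\Phi(u)+\frac92\eta^2$ on $Y$. Also,
$$\frac{{\rm vol}\,Z}{{\rm vol}\,Y}\le8^d\eta^{-2}\det(M/\eta^2).\tag{4.4}$$

*Step 4: the determinant.* Let $\mu_1\ge\dots\ge\mu_{d-1}$ be the eigenvalues of $\sum_kg_kg_k^T$ on $V_0$. For $1\le r<d$, let $R$ be the interval averaging operator that attains $e_r(a)$. The vectors $Rg_k$ have zero sum, so they span a space of dimension at most $r-1$.

All $g_k$ are nonincreasing. Chebyshev's sum inequality on each interval therefore gives $\langle g_k-Rg_k,g_l-Rg_l\rangle\ge0$. By the Eckart–Young theorem and (4.1),
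$$\sum_{i\ge r}\mu_i\le\sum_k\|g_k-Rg_k\|^2\le\|a-Ra\|^2\le4e_r^2.$$
Taking $r=\lceil i/2\rceil$ gives $\mu_i\le8e_r^2/i$. Since $e_r>\eta$, we obtain $1+d\mu_i/\eta^2\le9(d/i)(e_r/\eta)^2$. Using $\sum_{i\le d}\ln(d/i)\le d$, we find
$$\ln\det(M/\eta^2)\le4d+4\sum_{r=1}^{d-1}\ln(e_r/\eta).$$
By (4.4) and Lemma 2.3, the total number of queries is at most
$$C\sum_{r=0}^{d-1}\big(1+\log_2(e_r/\eta)\big)=C\sum_{r=0}^{d-1}\log_2(8e_r/\varepsilon).\qquad\Box$$

**Remark 4.1.** Theorems 3.1 and 4.1 nearly agree for every $A$. Put $U(\varepsilon)=\sum_{r\ge0}\log^+(e_r(A)/\varepsilon)$, $\Lambda=\log^+(\|A\|_F/\varepsilon)$ and $Q=Q_{\rm ran}(z,\varepsilon)$, where $0<\varepsilon\le\|A\|_F$. By Theorem 3.1, at most $16(1+320Q/T)$ indices $r$ satisfy $\log^+(e_r(A)/(1500\varepsilon))\ge T$. Summing over the integers $1\le T\le\Lambda$ gives
$$c\,\frac{U(3000\varepsilon)-16\Lambda}{1+\log^+\Lambda}\le Q_{\rm ran}(z,\varepsilon)\le Q_{\rm det}(z,\varepsilon)\le C\,U(\varepsilon/8).$$

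## 5 The Worst Case over All Spectra

**Theorem 5.1.** *Let $m\ge8$, $s\in\mathbb R$ and $0<\varepsilon\le2^{-15}$. For both $Q=Q_{\rm det}$ and $Q=Q_{\rm ran}$,*
$$c\,\ln\binom{m+\lceil1/\varepsilon\rceil}{m}\le\max_{\|A\|_F=1}Q((A,s),\varepsilon)\le C\,\ln\binom{m+\lceil1/\varepsilon\rceil}{m}.$$

**Proof.** Define
$$H(n)=\int_0^n\ln(1+m/t)\,dt=n\ln(1+m/n)+m\ln(1+n/m).$$
This function is increasing and concave, with $H(0)=0$. Changing $n$ by a constant factor therefore changes $H(n)$ by at most a constant factor. For integers $n\ge1$, $H(n)$ is comparable to $\sum_{i\le n}\ln(1+m/i)=\ln\binom{m+n}m$. So it suffices to obtain the order $H(1/\varepsilon)$.

*Upper bound.* Let $a=\lambda(A)$ have norm $1$, and let $1\le n\le m$. We round $a$ to levels, a device also used for symmetric norms in [1].

- Keep the fewer than $n$ entries with $|a_i|>n^{-1/2}$.
- Round the entries with $|a_i|\le m^{-1/2}$ toward zero, to multiples of $1/(n\sqrt m)$.
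- Round the other entries toward zero, to numbers $\pm m^{-1/2}(1+1/n)^j$ with integer $j\ge0$.

The error is at most $2/n$, and at most $Cn\ln(1+m/n)$ values are used. Hence
$$\#\{r\ge0:\ e_r(A)>2/n\}\le Cn\ln(1+m/n).$$
This also holds for $n>m$, because $e_m(A)=0$, and for $0<n<1$, because the set is then empty. With $n_j=2^{4-j}/\varepsilon$ we obtain
$$\sum_r\log^+\frac{8e_r(A)}\varepsilon\le\sum_{j\ge0}\#\{r:\ e_r(A)>2/n_j\}\le C\sum_{j\ge0}n_j\ln(1+m/n_j)\le2C\,H(16/\varepsilon).$$
Now apply Theorem 4.1.

*Lower bound.* Let $q,L\ge1$ be integers with $8q(4^L-1)/3\le m$. Form a nonincreasing vector $b$ in which the value
$$2^{-i}\Big(2-\frac{\nu}{8q}\Big)\qquad(0\le i<L,\ 1\le\nu\le8q)$$
occurs $4^i$ times, and fill it up with zeros. Then $\|b\|^2\le32qL$. Pairing consecutive values for each $i$ gives $4qL$ disjoint intervals with ${\rm var}_b=1/(128q^2)$.

Thus $A={\rm Diag}(b)/\|b\|$ satisfies the hypothesis of Proposition 3.1 with $k=qL$ and $h\sqrt k\ge1/(64q)$. Put $n=\lfloor2^{-15}/\varepsilon\rfloor\ge1$. Since $30\cdot64\cdot16<2^{15}$, we get
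$$Q_{\rm ran}((A,s),\varepsilon)>qLT/80\qquad\text{whenever }q\,16^{T-1}\le n.$$

If $m\ge8n$, take $q=n$, $T=1$ and $L=\lfloor\log_4(1+3m/(8n))\rfloor$. If $m<8n$, take $q=\lfloor m/8\rfloor$, $L=1$ and $T=1+\lfloor\log_{16}(n/q)\rfloor$. In both cases $qLT\ge cH(n)$. $\Box$

**Remark 5.1.** At a fixed small accuracy, the cost is $\Theta(\log m)$ as $m\to\infty$, although (1.1) has $m+1$ unknowns. It cannot be made independent of $m$. In the worst case, smoothness of $\psi$ and $\psi_*$, derivatives of all orders and randomization together save at most a constant factor.

## 6 Conclusion

We bounded, for every point, the number of evaluations of a general gauge needed to project onto its orthogonally invariant norm cone. For $m\ge8$ and small $\varepsilon$ we found the exact order in the worst case. For $m\ge8$ we also showed that the directional derivative admits no bound that is uniform over smooth gauges. In particular, the system (1.1) cannot be removed from the formulas of [11] by any procedure that evaluates $\psi$ and its derivatives at a bounded number of points.

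Three questions remain. We do not know whether the iterated logarithm in Remark 4.1 is needed for some spectra. Our lower bounds do not cover algorithms that can query both $\psi$ and $\psi_*$. Finally, Theorem 4.1 counts only queries, and a method with the same count and low arithmetic cost would be useful.
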